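# The Capacity of a Parallel Schedule: Optimal Bayesian Optimisation via Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a parallel schedule of evaluations is worth in Bayesian optimisation. A schedule is a partial order recording which results are known when each query is chosen, and we define its *capacity* as the logarithm of its chain polynomial. Consider problems with information ratio $\Gamma$ and $e^H$ candidate points, too many to enumerate. Up to universal constants, simple regret $\epsilon$ can be guaranteed if and only if the capacity at $\epsilon^2/\Gamma$ exceeds $H$. Unmodified Thompson sampling (TS) attains this limit on every schedule, whether synchronous, asynchronous or decentralised. We deduce matching wall-clock bounds for random evaluation times, query-dependent times and unequal workers. With $M$ workers and exponential times, asynchrony increases the number of evaluations by a factor of order $\log M$. We show that asynchronous TS can nevertheless be faster than every synchronous algorithm by a factor of order $\sqrt M$, even under a Gaussian process prior.

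## 1 Introduction

Bayesian optimisation (BO) is used when evaluations of the objective are noisy and slow, so it is often run on many workers. Each query is then chosen while some results are missing. Waiting makes the queries better informed, and not waiting makes them more numerous.

Kandasamy et al. [1] studied this trade-off by treating evaluation times as random. For Gaussian process (GP) priors they bounded the regret of sequential, synchronous and asynchronous Thompson sampling [2], called seqTS, synTS and asyTS. They argued for asyTS because it completes the most evaluations. They left open whether their initialisation phase is needed, and what happens when times depend on the query or the worker.

Their comparison is between upper bounds, and the number of evaluations cannot be the whole answer. A single batch of $n$ evaluations has the same count as $n$ evaluations in sequence. In this paper we identify the quantity that governs the trade-off. Our **main contributions** are:

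1. A characterisation of the optimal worst-case Bayes simple regret on an arbitrary schedule, through one generating function and with no logarithmic gap.
2. A proof that TS attains this regret on every schedule, with no knowledge of the schedule, no initialisation and no coordination.
3. Wall-clock bounds showing that asyTS is optimal among all ways of scheduling the workers, and can beat all synchronous algorithms by a polynomial factor.

### Related Work

Our results differ from earlier work in three respects.

1. **The value of feedback.** The initialisation of [1, 5] has been removed from centralised GP analyses. Bayes simple regret bounds independent of $M$ appear in [6, 7], and frequentist bounds with an additive cost in [8]. Simple regret bounds of this type are also attained without any feedback [9], so they cannot show what feedback is worth. We work with the information ratio of Russo and Van Roy [3], which covers problems where feedback is essential.
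2. **Arbitrary schedules.** Woodworth et al. [10] model parallel convex optimisation by a dependency graph and prove lower bounds in terms of its depth and size. Qiao and Wu [12] study cumulative regret for arbitrary sequences of batches. Zerefa et al. [11] bound the regret of distributed TS through cliques of the network, when results are not forwarded. We know of no earlier bounds for BO that match on every partial order.
3. **Time.** Optimal time complexities with unequal workers are known for stochastic gradient methods [13]. For finitely many arms, [14, 15] show that low quantiles of the delay control regret. Our $\sqrt M$ effect also comes from unusually quick evaluations.

Several of our ingredients are classical. Describing a distributed computation by a partial order goes back to Lamport [20]. Our hard problem is a noisy form of LeadingOnes, whose parallel complexity was studied in [17], and bounding progress along a hidden sequence follows Nemirovski [16]. Square roots of posterior masses are used as in [18], and the Gaussian entropy bound as in [19].

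## 2 Preliminaries

**Problems:** The domain $\mathcal X$ is finite, with $\log|\mathcal X|\le H$ and $H\ge1$. A parameter $\theta$ is drawn from a known prior. It determines an objective $f$ and a maximiser $x_\star$. Evaluating $x$ returns an independent draw $y\sim P_\theta(\cdot|x)$. Write $\Delta(x)=f(x_\star)-f(x)$ and $B^2=\mathbb E\max_x\Delta(x)^2$.

The *information ratio* [3] is at most $\Gamma$ if, under every distribution for $\theta$,
$$(\mathbb E\,\Delta(X))^2\le\Gamma\, I(x_\star;X,Y),\tag{1}$$
where $X$ is an independent copy of $x_\star$ and $Y\sim P_\theta(\cdot|X)$. For example, $d$-dimensional linear models with rewards in $[0,1]$ have $\Gamma\le d/2$ [3]. For $\Gamma\ge1$, let $\mathcal C(\Gamma,H)$ be the class of problems satisfying (1) with $f\in[0,1]$.

We also consider the *GP model*, where $f\sim\mathcal{GP}(0,\kappa)$ with $\kappa\le1$ and the noise is $\mathcal N(0,\eta^2)$. There $\Psi_n$ denotes the maximum information that $n$ evaluations, with repetition allowed, give about $f$ [4].

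**Schedules:** A schedule is a finite partially ordered set $P$ of jobs. The relation $u\prec v$ means that the result of $u$ is known when the query of $v$ is chosen. Transitivity says that workers pass on what they know. An algorithm chooses $x_v$ from $\mathcal D_v=(x_u,y_u)_{u\prec v}$ and shared randomness. As in [1], its Bayes simple regret is
$$\mathrm{BSR}(P)=\mathbb E\min_{v\in P}\Delta(x_v).$$

**Time:** In the wall-clock model a controller dispatches jobs to $M$ workers and sees each result when the job finishes. Jobs cannot be aborted. A duration may depend on the query, the worker and the observed history, but not otherwise on $\theta$ or on unseen results. A synchronous algorithm dispatches $M$ jobs at once and waits for all of them.

Let $P_T$ be the schedule of jobs finished by time $T$, and $\mathrm{BSR}'(T)$ the corresponding regret. The simple regret is taken to be $1$ if no job has finished.

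## 3 Thompson Sampling on Arbitrary Schedules

**Algorithm:** For each job $v$, form the posterior given $\mathcal D_v$, draw one sample from it, and evaluate the maximiser of that sample.

Every query in $\mathcal D_v$ depends only on data in $\mathcal D_v$, so the posterior is proportional to the prior times the likelihoods. The algorithms seqTS, synTS and asyTS are special cases.

### 3.1 Theoretical Results

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ denote positive universal constants. Proofs are in Appendices A and B.

**Capacity:** A chain is a totally ordered subset of $P$, possibly empty. Define
$$\mathrm{Cap}_P(\gamma)=\log\sum_{\text{chains }L\subseteq P}\gamma^{|L|},$$
and let $\gamma_P(h)$ solve $\mathrm{Cap}_P(\gamma)=h$.

One may think of $\gamma$ as the information in a single well-chosen evaluation. In sequence these amounts add. Within a batch they add until the total is about one, and then grow logarithmically. The chain polynomial extends these two rules to all schedules.

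| Schedule | Capacity |
|---|---|
| $n$ jobs in sequence | $n\log(1+\gamma)$ |
| batches of sizes $N_1,\dots,N_R$ | $\sum_r\log(1+\gamma N_r)$ |
| asynchronous, times in $[1,2]$ | $\asymp T\log(1+\gamma M)$ |
| asynchronous, times satisfying (2) below | $\asymp T\min\{\gamma M,\sqrt{\gamma M}\}$ |

*Table 1: Capacities for $\gamma\le1$. The last two rows give the typical order for large $T$; see Appendix B.*

**Theorem 1 (Simple regret on any schedule).** *Let $P$ be a nonempty schedule and $H\ge8\log(3|P|)$. On every problem in $\mathcal C(\Gamma,H)$, TS satisfies*
$$\mathrm{BSR}(P)\lesssim\min\{1,\sqrt{\Gamma\,\gamma_P(CH)}\}.$$
*On some problem in $\mathcal C(\Gamma,H)$, every algorithm satisfies*
$$\mathrm{BSR}(P)\gtrsim\min\{1,\sqrt{\Gamma\,\gamma_P(cH)}\}.$$

The competing algorithm may be designed for $P$, while TS never looks at $P$. For $n\ge H$ jobs in sequence, we recover the rate $\sqrt{\Gamma H/n}$ of [3]. The upper bound also holds in the GP model (Theorem 7), which gives the following version of the guarantee in [1] without initialisation.

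**Corollary 2.** *In the GP model, suppose a controller runs TS on $M$ workers whose timing is independent of the queries and results. After $n\ge CM(H+\log n)$ completed evaluations,*
$$\mathrm{BSR}\lesssim\Big(B+\sqrt{\Psi_n/\log(1+\eta^{-2})}\Big)\sqrt{(H+\log n)/n}.$$

We now turn to time. Suppose durations are i.i.d., independent of everything else, with a density $p$ satisfying
$$\mathbb P(\tau>t)\le p(t)\le1\qquad(t>0).\tag{2}$$
The exponential, half-normal and $\mathrm{Unif}(0,b)$ laws of [1] satisfy (2) once time is scaled so that $p(0)=1$. Let $\bar\tau_M$ be the expected maximum of $M$ durations.

**Theorem 3 (Simple regret with time).** *Assume (2), $T\ge1$ and $H\ge C\log(2MT)$. Put*
$$r=\min\Big\{1,\ \sqrt{\frac{\Gamma H}{MT}}+\frac HT\sqrt{\frac\Gamma M}\Big\}.$$

*(a) On every problem in $\mathcal C(\Gamma,H)$, asyTS has $\mathrm{BSR}'(T)\lesssim r$.*

*(b) On some problem in the class, every algorithm has $\mathrm{BSR}'(T)\gtrsim r$, even if it idles workers in response to the data.*

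*(c) If $T\ge\bar\tau_M$, then on some problem in the class every synchronous algorithm has*
$$\mathrm{BSR}'(T)\gtrsim\min\Big\{1,\sqrt{\tfrac\Gamma M\big(e^{cH\bar\tau_M/T}-1\big)}\Big\}.$$

Both terms in $r$ decay as $M^{-1/2}$, so extra asynchronous workers keep helping even at a fixed deadline. For exponential times $\bar\tau_M\ge\log(M+1)$, so the synchronous regret is still a constant at time $cH$.

Take $\Gamma=1$ and $H=\delta\sqrt M$, with $\delta$ a small constant and $M$ large. Then asyTS has regret $O(\delta)$ at time $1$, after $O(M)$ expected evaluations. On the hard problem, a synchronous algorithm needs time of order $\sqrt M$ and order $M^{3/2}/\log M$ evaluations. Asynchrony can therefore win even per evaluation, reversing the order suggested by the upper bounds in [1].

The gain comes from adaptivity. About $Ms$ jobs start in a short interval of length $s$, and a fraction of order $s$ of them also finish in it. Hence the schedule contains chains of about $\sqrt M$ jobs per unit time. As Table 1 shows, this requires durations that can be close to zero.

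Our last theorem treats the two timing models left open in [1].

**Theorem 4 (Query-dependent times and unequal workers).** *Suppose durations on worker $i$ lie in $[t_i,\rho t_i]$, where $t_i>0$, and may depend on the query and the observed history. For $0<\gamma\le1$ put*
$$n(s)=\sum_{i=1}^M\lfloor s/t_i\rfloor,\qquad\Phi=T\max_{0<s\le T}\frac{\log(1+\gamma n(s))}{s},$$
*and assume $H\ge100\log(2/\gamma)$.*

*(a) If $\Phi\ge CH$, then asyTS has $\mathrm{BSR}'(2\rho T)\lesssim\sqrt{\Gamma\gamma}$ on all of $\mathcal C(\Gamma,H)$.*

*(b) If $\Phi\le cH$, then on some problem in the class every algorithm has $\mathrm{BSR}'(T)\gtrsim\min\{1,\sqrt{\Gamma\gamma}\}$.*

Thus asyTS is optimal up to a constant factor in regret and a factor $O(\rho)$ in time, however unequal the workers are.

## 4 Examples

**A Gaussian process separation:** The $\sqrt M$ gap also occurs in the GP model. The example uses a hierarchical kernel in the style of [21] and very small noise.

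**Proposition 5.** *Let durations be exponential with mean one. For all large $M$ there is a GP model in which asyTS has evaluated $x_\star$ by time $1$ with probability at least $0.9$, while any synchronous algorithm has done so by time $c\sqrt M$ with probability at most $0.1$.*

**A network without a controller:** Place the workers on a vertex-transitive graph whose balls of radius $k$ have $V(k)$ vertices. Let evaluations take unit time, and let results travel one edge per unit time. By recursion (3) below and the renewal theorem, $\mathrm{Cap}/T$ tends to the root $\alpha$ of
$$\gamma\sum_{k\ge1}V(k-1)e^{-\alpha k}=1.$$
On a ring, $\alpha\asymp\min\{\gamma M,\sqrt\gamma\}$ for $\gamma\le 1$. At accuracy $\epsilon$, the capacity of a ring therefore stops growing at about $\sqrt\Gamma/\epsilon$ workers.

## 5 Conclusion

The chain polynomial measures the trade-off between using workers and waiting for information, and TS attains the resulting limit on every schedule.

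Our optimality statements are worst-case over $\mathcal C(\Gamma,H)$. Particular models, such as linear ones, can need much less feedback. As in [1], regret refers to the best evaluated point; Remark 8 gives a weaker bound for a single recommended point. It remains open to characterise cumulative regret, schedules in which results are not forwarded, and durations that depend on unseen outcomes.

# Appendix

## A Theoretical Analysis for Arbitrary Schedules

### A.1 Some Relevant Results

We use four standard facts.

**(F1)** The Hellinger distance $h(Q,Q')=\|\sqrt{dQ}-\sqrt{dQ'}\|_2$ satisfies $h^2\le\mathrm{KL}(Q\|Q')$. For every event $E$, $|\sqrt{Q(E)}-\sqrt{Q'(E)}|\le h$. For Gaussians with identity covariance and means at distance $a$, $h^2=2(1-e^{-a^2/8})$.

**(F2)** If $g\sim\mathcal N(0,\sigma^2)$, then $|\mathbb E[g\mathbf 1_E]|\le\sigma\,\mathbb P(E)\sqrt{2\log(1/\mathbb P(E))}$ for every event $E$.

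**(F3)** In the GP model, evaluating a point of posterior variance $\sigma^2$ gives information at least $\sigma^2/C_\eta$ about $f$, where $C_\eta=2/\log(1+\eta^{-2})$. Any $n$ adaptive evaluations give information at most $\Psi_n$ [4].

**(F4)** Let $p,p'$ be the posteriors of $x_\star$ given $\sigma$-fields $\mathcal F\subseteq\mathcal F'$. Then $\mathbb E[p(x_\star)/p'(x_\star)\mid\mathcal F,x_\star]\le1$. Indeed, for $E\in\mathcal F$,
$$\mathbb E\big[\mathbf 1_E\mathbf 1\{x_\star=x\}\,p(x)/p'(x)\big]\le\mathbb E[\mathbf 1_E\,p(x)]=\mathbb P(E,\,x_\star=x).$$

### A.2 Notation & Set up

Fix $0<\gamma\le1$ and add an element $\top$ above all of $P$. Let $Z_v$ be the chain polynomial of $\{u:u\prec v\}$, evaluated at $\gamma$. Classifying chains by their largest element gives
$$Z_v=1+\gamma\sum_{u\prec v}Z_u,\qquad\log Z_\top=\mathrm{Cap}_P(\gamma).\tag{3}$$

For Theorem 4 we must allow TS to see extra data. Fix a linear extension $<$ of $P$. A *Thompson process* on $P$ consists of $\sigma$-fields $\mathcal F_v$ and pairs $(x_v,y_v)$ such that:

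- If $u\prec v$, then $\mathcal F_v$ contains $\mathcal F_u$ and $\sigma(x_u,y_u)$.
- Given $\theta$, $\mathcal F_v$ and $(\mathcal F_u,x_u,y_u)_{u<v}$, the query $x_v$ has law $p_v=\mathbb P(x_\star\in\cdot\,|\mathcal F_v)$, and then $y_v\sim P_\theta(\cdot|x_v)$.

TS is the case $\mathcal F_v=\sigma(\mathcal D_v)$. Let $\mathcal F_\top$ be generated by all the $(\mathcal F_u,x_u,y_u)$.

**Lemma 6.** *If $Z_v\ge30$, there is a set $U_v$ of $N_v\ge2/\gamma$ predecessors of $v$ such that $Z_u\ge Z_v(\gamma N_v)^{-5}$ for all $u\in U_v$.*

*Proof.* List the values $Z_u$, $u\prec v$, as $z_1\ge z_2\ge\cdots$, padded with zeros. Put $s_k=1+\gamma\sum_{i>k}z_i$.

Since $Z$ is strictly increasing along $\prec$, (3) gives $z_k\le s_k$. Hence $s_{k-1}\le(1+\gamma)s_k$. With $k=\lceil2/\gamma\rceil$, this yields $Z_v=s_0\le e^3s_k$.

Suppose $z_i<Z_v(\gamma i)^{-5}$ for all $i>k$. Then $s_k\le1+Z_v\int_2^\infty t^{-5}dt=1+Z_v/64$. So $Z_v\le e^3/(1-e^3/64)<30$, a contradiction. Therefore some $N_v>k$ has $z_{N_v}\ge Z_v(\gamma N_v)^{-5}$, and we take the first $N_v$ predecessors. ∎

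### A.3 The Upper Bound

**Theorem 7.** *Let $C_0=2004$ and suppose $\mathrm{Cap}_P(\gamma)\ge C_0(H+\log(1/\gamma))$. Under (1), every Thompson process on $P$ satisfies*
$$\mathrm{BSR}(P)\le(\sqrt\Gamma+9B)\sqrt\gamma.$$
*The same bound holds for TS in the GP model, with $\Gamma=8C_\eta\Psi_{|P|}$.*

A partial order has no single history along which information accumulates, so we account for information along a random chain. At each step of the chain, stale queries are reweighted to look like fresh ones. This fails only when the posterior mass of $x_\star$ has jumped, and such jumps cannot happen often.

*Proof.* **Step 1: a random chain.** Call $v$ *active* if $Z_v\ge30$. For active $v$, take $U_v$ from Lemma 6 and put
$$\lambda_v=\log(\gamma N_v)\ge\log2,\qquad R_v=e^{\lambda_v/2}.$$
A *descent* starts at $\top$ and moves from each active $v$ to a uniform element of $U_v$, stopping at the first inactive element. It is independent of the experiment.

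Let $\pi_v$ be the probability that the descent visits $v$. All sums over $v$ below are over active elements. A step from $v$ lowers $\log Z$ by at most $5\lambda_v$, so
$$\Lambda:=\sum_v\pi_v\lambda_v\ge\frac{\mathrm{Cap}_P(\gamma)-\log30}5\ge400\big(H+\log(1/\gamma)\big).\tag{4}$$

**Step 2: reweighting.** Fix an active $v$ and suppress it from the notation. List $U_v$ as $u_1<\dots<u_N$. Let $\mathcal G_i$ be generated by $\mathcal F_{u_i}$ and $(\mathcal F_{u_j},x_{u_j},y_{u_j})_{j<i}$, and put $\mathcal G_{N+1}=\mathcal F_v$. These $\sigma$-fields increase. Given $\mathcal G_i$ and $\theta$, the query $x_{u_i}$ has law $p_{u_i}$.

Let $q_i$ be the posterior of $x_\star$ given $\mathcal G_i$, and define
$$S_i=\{x:0<q_i(x)\le R\,p_{u_i}(x)\},\qquad w_i=\mathbf 1\{x_\star\in S_i,\ x_{u_i}\in S_i\}\frac{q_i(x_{u_i})}{p_{u_i}(x_{u_i})\,q_i(S_i)},$$
with $w_i=0$ when the indicator vanishes. Then
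$$\mathbb E[w_i|\mathcal G_i,\theta]=\mathbf 1\{x_\star\in S_i\},\qquad\mathbb Ew_i^2\le R\,\mathbb E\frac{\mathbf 1\{x_\star\in S_i\}}{q_i(S_i)}\le R.\tag{5}$$

Put $J_i=I(x_\star;x_{u_i},y_{u_i}|\mathcal G_i)$. We claim that
$$\mathbb E[w_i\Delta(x_{u_i})]\le\sqrt{\Gamma RJ_i}.\tag{6}$$
Work conditionally on $\mathcal G_i$, and write $y_x$ for an observation at $x$. The conditional mean of $w_i\Delta(x_{u_i})$ is $q_i(S_i)$ times the expected regret in (1), taken under the posterior conditioned on $x_\star\in S_i$. By (1), its square is at most
$$\Gamma\sum_{x\in S_i}q_i(x)\,q_i(S_i)\,I(x_\star;y_x|x_\star\in S_i)\le\Gamma\sum_{x\in S_i}q_i(x)I(x_\star;y_x)\le\Gamma R\sum_xp_{u_i}(x)I(x_\star;y_x).$$
The first inequality is the chain rule, since $\mathbf 1\{x_\star\in S_i\}$ is a function of $x_\star$. Jensen's inequality now gives (6).

**Step 3: the weighted regret is small.** Restoring the index $v$, define
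$$W=\sum_v\frac{\pi_v\lambda_v}{N_v}\sum_{i>N_v/2}w_{v,i},\qquad D=\sum_v\frac{\pi_v\lambda_v}{N_v}\sum_{i>N_v/2}w_{v,i}\,\Delta(x_{u_{v,i}}).$$
Then $W\min_{u\in P}\Delta(x_u)\le D$.

Put $I_v=I(x_\star;\mathcal F_v)$ and $K_v=I_v-N_v^{-1}\sum_{u\in U_v}I_u$. Telescoping along the descent gives $\sum_v\pi_vK_v\le I_\top\le H$.

Since $\mathcal F_{u_j}\subseteq\mathcal G_j$, the chain rule gives $I_v-I_{u_j}\ge\sum_{i\ge j}J_i$. Averaging over $j$ yields $\sum_{i>N_v/2}J_{v,i}\le2K_v$. We now use (6), the identity $R_v/N_v=\gamma e^{-\lambda_v/2}$, and Cauchy–Schwarz twice:
$$\mathbb ED\le\sum_v\pi_v\lambda_v\sqrt{\frac{2\Gamma R_vK_v}{N_v}}\le\Big(2\Gamma\gamma H\sum_v\pi_v\lambda_v^2e^{-\lambda_v/2}\Big)^{1/2}\le\sqrt{2\Gamma\gamma H\Lambda}.\tag{7}$$
The last step uses $\lambda e^{-\lambda/2}\le1$.

**Step 4: jumps are rare.** Fix one descent. Let $A$ be the sum of $\lambda_v\mathbf 1\{x_\star\notin S_{v,i}\}$ over its steps $v\to u_{v,i}$.

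Read upwards and preceded by the trivial $\sigma$-field, the descent gives a filtration made of pieces $\mathcal F_{u_{v,i}}\subseteq\mathcal G_{v,i}\subseteq\mathcal F_v$. For each consecutive pair of $\sigma$-fields, let $\xi$ be the earlier posterior mass of $x_\star$ divided by the later one. Assign the factor $(1+\xi)/2$ to the pairs $\mathcal F_{u_{v,i}}\subseteq\mathcal G_{v,i}$, and the factor $\sqrt\xi$ to all other pairs. Let $\Pi$ be the product of the factors.

By (F4), each factor has mean at most one given $x_\star$ and the earlier $\sigma$-field. Writing $p_0$ for the prior law of $x_\star$, we get
$$\mathbb E[p_0(x_\star)^{-1/2}\,\Pi]\le\sum_x\sqrt{p_0(x)}\le e^{H/2}.$$

The product of all the $\xi$ is at least $p_0(x_\star)$. Also $(1+\xi)/2=\sqrt\xi\cosh(\frac12\log\xi)$. If $x_\star\notin S_{v,i}$, then almost surely $\xi<e^{-\lambda_v/2}$, so the hyperbolic cosine is at least $\cosh(\lambda_v/4)\ge e^{\lambda_v/50}$. This last inequality holds at $\lambda_v=\log2$, and beyond it by convexity of $\log\cosh$. Therefore $\mathbb Ee^{A/50}\le e^{H/2}$.

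The average of $A$ over descents is
$$\bar A=\sum_v\frac{\pi_v\lambda_v}{N_v}\sum_{i=1}^{N_v}\mathbf 1\{x_\star\notin S_{v,i}\}.$$
By Jensen's inequality $\mathbb Ee^{\bar A/50}\le e^{H/2}$. With (4), this gives $\mathbb P(\bar A\ge\Lambda/8)\le e^{H/2-\Lambda/400}\le\gamma$.

**Step 5: the total weight is large.** Put $\zeta_v=N_v^{-1}\sum_{i>N_v/2}(w_{v,i}-\mathbf 1\{x_\star\in S_{v,i}\})$. By (5), the summands are martingale differences for the filtration $\mathcal G_{v,i}\vee\sigma(\theta)$. Hence $\mathbb E\zeta_v^2\le R_v/N_v\le\gamma$.

Minkowski's and Chebyshev's inequalities give $\mathbb P(|\sum_v\pi_v\lambda_v\zeta_v|\ge\Lambda/8)\le64\gamma$. Since
$$W\ge\Lambda/2-\bar A+\sum_v\pi_v\lambda_v\zeta_v,$$
we have $W\ge\Lambda/4$ outside an event of probability $65\gamma$. Applying Cauchy–Schwarz on that event, and then (7) and (4),
$$\mathrm{BSR}(P)\le\frac{4\,\mathbb ED}\Lambda+B\sqrt{65\gamma}\le(\sqrt\Gamma+9B)\sqrt\gamma.$$

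**The GP model.** Only (6) and the bound $I_\top\le H$ change. For TS, $\mathcal G_i$ is generated by the data of a downward closed set of jobs. So given $\mathcal G_i$ we have $f=\mu+g$, where $g$ is a centred Gaussian process with variances $\sigma^2(x)$.

In the conditional mean of $w_i\Delta(x_{u_i})$, the terms in $\mu$ cancel. This leaves
$$\sum_{x\in S_i}\mathbb E[g(x)\mathbf 1\{x_\star=x\}]-\sum_{x\in S_i}\frac{q_i(x)}{q_i(S_i)}\mathbb E[g(x)\mathbf 1\{x_\star\in S_i\}].$$
By (F2) and Cauchy–Schwarz, this is at most
$$2\sum_{x\in S_i}q_i(x)\sigma(x)\sqrt{2\log(1/q_i(x))}\le\Big(8HR\sum_xp_{u_i}(x)\sigma^2(x)\Big)^{1/2}.$$
Let $J_i$ and $I_v$ now measure information about $f$. By (F3), (6) holds with $8C_\eta H$ in place of $\Gamma$, and $I_\top\le\Psi_{|P|}$. Hence (7) holds with $\Gamma=8C_\eta\Psi_{|P|}$. ∎

**Remark 8.** Suppose $f\in[0,1]$. Choose $(v,i)$, with $i>N_v/2$, with probability proportional to $\pi_v\lambda_v/N_v$. Recommend a draw from $q_{v,i}(\cdot|S_{v,i})$, or any point if $S_{v,i}$ is empty. The expected regret is at most $2(\mathbb ED+\mathbb E\bar A)/\Lambda$, and $\mathbb E\bar A\le25H$. The final posterior mean maximiser does at least as well. Under the hypothesis of Theorem 7, its regret is therefore $\lesssim\sqrt{\Gamma\gamma}+H/\mathrm{Cap}_P(\gamma)$.

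### A.4 The Lower Bound

Let $m=\lfloor H/\log2\rfloor$ and let $\theta$ be uniform on $\mathcal X=\{0,1\}^m$. Write $\ell(x)$ for the length of the longest common prefix of $x$ and $\theta$. Put
$$a=\sqrt\gamma/40,\qquad\epsilon=\min\{1,\sqrt{\Gamma\gamma}\}/310.$$

The *hard problem* has $f(x)=\epsilon\mathbf 1\{x=\theta\}$. An evaluation returns $f(x)$ together with the progress report $(a\mathbf 1\{\ell(x)\ge k\})_{k=1}^m$. Every coordinate carries independent $\mathcal N(0,1)$ noise.

If $\min\{\Gamma,1/\gamma\}\ge130H^2$, then $am\le\epsilon$ and no report is needed. We may take $f(x)=\epsilon\mathbf 1\{x=\theta\}+a\ell(x)$ and observe only its noisy value. The proof covers both versions.

**Theorem 9.** *The hard problem lies in $\mathcal C(\Gamma,H)$. If $\mathrm{Cap}_P(\gamma)+\log(2/\gamma)\le H/4$, then any algorithm on $P$ evaluates $\theta$ with probability at most $1/2$. In particular, $\mathrm{BSR}(P)\ge\epsilon/2$.*

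*Proof.* **Information ratio.** Let $\theta,\theta',X$ be i.i.d. from any distribution, and put $\beta=\mathbb P(\theta\ne\theta')$. Then $\mathbb E\Delta(X)\le2\epsilon\beta$.

If the three strings are not all equal, consider the first coordinate where they disagree. Exactly one string differs from the other two there. By symmetry it is $\theta$ or $\theta'$ with probability $2/3$. In that case the observation means at $X$ under $\theta$ and $\theta'$ are at least $a$ apart, so $h^2\ge a^2/5$ by (F1).

Let $\bar P$ be the mixture of the $P_\theta$. In a Hilbert space, the mean squared distance to any fixed point is at least the variance. Hence
$$I(\theta;X,Y)\ge\mathbb E\,h^2\big(P_\theta(\cdot|X),\bar P(\cdot|X)\big)\ge\tfrac12\mathbb E\,h^2\big(P_\theta(\cdot|X),P_{\theta'}(\cdot|X)\big)\ge a^2\beta/15.$$
The ratio is thus at most $60\epsilon^2/a^2\le\Gamma$.

**Progress.** Delete the term $\epsilon\mathbf 1\{x=\theta\}$ from the observations. Along a linear extension, nothing changes until $\theta$ has first been queried. So the probability of evaluating $\theta$ is unaffected.

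Put $\ell_v=\ell(x_v)$. We prove by induction along $P$ that
$$\mathbb P(\ell_v\ge k)\le Z_v(3/4)^k\qquad\text{for all }k\ge0.\tag{8}$$

Fix $v$, assume (8) for its predecessors, and put $b_k=(Z_v(3/4)^k)^{1/2}$. For $k<m$, let $\mathbb Q_k$ be the law obtained when observations use $\min\{\ell,k\}$ in place of $\ell$. Compare $\mathbb P$ and $\mathbb Q_k$ on $\theta$, the shared randomness and $\mathcal D_v$. The predecessors of $v$ form a downward closed set, so the chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q_k)\le\frac{a^2}2\sum_{u\prec v}\mathbb E(\ell_u-k)_+^2\le\frac{a^2}2\sum_{u\prec v}Z_u\sum_{j\ge1}(2j-1)(3/4)^{k+j}\le\frac{b_k^2}{144}.$$
The last step uses $\sum_{j\ge1}(2j-1)(3/4)^j=21$ and (3).

Under $\mathbb Q_k$, the bit $\theta_{k+1}$ is independent of $(x_v,\theta_1,\dots,\theta_k)$. Hence $\mathbb Q_k(\ell_v\ge k+1)=\frac12\mathbb Q_k(\ell_v\ge k)$. If (8) holds for $k$, two applications of (F1) give
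$$\sqrt{\mathbb P(\ell_v\ge k+1)}\le\frac{b_k}{12}+\frac1{\sqrt2}\Big(b_k+\frac{b_k}{12}\Big)\le\sqrt{3/4}\;b_k.$$
The cases $k=0$ and $k>m$ are trivial, so (8) follows.

The hypothesis forces $H\ge4\log2$, and hence $m\ge H$. By (8) and (3), the probability of evaluating $\theta$ is at most
$$(3/4)^m\sum_{v\in P}Z_v\le e^{-H/4}Z_\top/\gamma\le1/2.\qquad∎$$

### A.5 Proofs of Theorem 1 and Corollary 2

Since $\mathrm{Cap}_P(\gamma)\le\gamma|P|$, we have $\gamma_P(h)\ge1/|P|$ for $h\ge1$. For the upper bound in Theorem 1, apply Theorem 7 with $\gamma=\gamma_P(2C_0H)$ and $B\le1$; if this $\gamma$ exceeds one, the claim is trivial. For the lower bound, apply Theorem 9 with $\gamma=\min\{1,\gamma_P(H/8)\}$.

For Corollary 2, condition on the timing and split the completions into consecutive blocks of $2M$. At least $M$ jobs in each block were dispatched after the previous block ended. Thus $\mathrm{Cap}\ge\lfloor n/2M\rfloor\log(1+\gamma M)\ge\gamma n/8$ when $\gamma M\le1$. Apply Theorem 7 with $\gamma=8C_0(H+\log n)/n$. ∎

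## B Proofs for Random and Query-Dependent Evaluation Times

### B.1 Adaptive Scheduling

Theorem 9 concerns a fixed schedule. We first extend it to schedules that react to the data.

**Lemma 10.** *Let $H\ge100\log(2/\gamma)$. On the hard problem, every wall-clock algorithm satisfies*
$$\mathbb P\big(\text{some job of }P_T\text{ evaluates }\theta,\ \ \mathrm{Cap}_{P_T}(\gamma)\le H/100\big)\le1/2.$$
*In particular, $\mathbb E\,\mathrm{Cap}_{P_T}(\gamma)\le H/400$ implies $\mathrm{BSR}'(T)\ge\epsilon/4$.*

*Proof.* Process completions one at a time, breaking ties by dispatch order. Let $Z$ be the chain polynomial of the finished jobs. A job dispatched when $Z=z$ adds $\gamma z$ on finishing, so one completion at most doubles $Z$.

*Epoch* $k$ is the period in which $2^k\le Z<2^{k+1}$, including the completion that ends it. Of the jobs dispatched in epoch $j$, at most $n_{k-j}=\lfloor2^{k-j+2}/\gamma\rfloor$ finish by the end of epoch $k$. On the event in question, all completions lie in epochs up to $k_0=\lfloor H/(100\log2)\rfloor$.

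Define a fixed schedule $P^*$ as follows. It has chains $L_0\prec\dots\prec L_{k_0}$, each of $n_0$ jobs. For each $j<k\le k_0$, it has an antichain $O_{jk}$ of $n_{k-j}$ jobs above $L_j$ and below $L_k$. Take the transitive closure.

An algorithm on $P^*$ can simulate epochs $0,\dots,k_0$, drawing each duration from shared randomness at dispatch:

- A job that starts and finishes in epoch $k$ is run in $L_k$ at its finishing time.
- When epoch $j$ ends, its unfinished jobs and their finishing order are known. The first $n_{k-j}$ of them are run in $O_{jk}$, for every $k>j$.
- If one of these jobs finishes in epoch $k$, its result is read from $O_{jk}$.

Each query depends only on its predecessors in $P^*$. Each result is unseen until it is read, so the simulation has the correct law.

Let $Y_k$ be the chain polynomial of $L_k$ and everything below it, with $Y_{-1}=1$. Then
$$Y_k=(1+\gamma)^{n_0}\Big(Y_{k-1}+\gamma\sum_{0\le j<k}n_{k-j}Y_j\Big)\le e^4\Big(Y_{k-1}+4\sum_{0\le j<k}2^{k-j}Y_j\Big).$$
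By induction, $Y_k\le e^{7(k+1)}$. Since $7(k_0+1)+\log(2/\gamma)\le H/4$, Theorem 9 applies to $P^*$. The last claim follows from Markov's inequality. ∎

### B.2 Capacity under Random Times

The durations along a chain of $P_T$ sum to at most $T$. So for any $\alpha\ge0$, the chain polynomial is at most $e^{\alpha T}\prod_v(1+\gamma e^{-\alpha\tau_v})$. This gives
$$\mathrm{Cap}_{P_T}(\gamma)\le\alpha T+\gamma\sum_{v\in P_T}e^{-\alpha\tau_v}.\tag{9}$$

**Lemma 11.** *Assume (2) and $T\ge1$. Put $g=\gamma M$ and $\varphi=\min\{g,\sqrt g\}$.*

*(i) Every algorithm has $\mathbb E\,\mathrm{Cap}_{P_T}(\gamma)\le7T\varphi$.*

*(ii) If workers never idle and $T\varphi\ge2$, then $\mathrm{Cap}_{P_T}(\gamma)\ge T\varphi/144$ with probability at least $1-e^{-T\varphi/288}$.*

*(iii) If $T\ge\bar\tau_M$, a synchronous algorithm starts $\lesssim T/\bar\tau_M$ batches in expectation.*

*Proof.* (i) Each duration is at least $1/2$ with probability at least $1/2$. A worker starts at most $2T+1$ such jobs by time $T$. By Wald's identity, it starts at most $6T$ jobs in expectation.

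Since $p\le1$, we have $\mathbb Ee^{-\alpha\tau}\le\min\{1,1/\alpha\}$. Wald's identity therefore bounds the mean of (9) by $\alpha T+6gT\min\{1,1/\alpha\}$. Take $\alpha=0$ or $\alpha=\sqrt g$.

(ii) The hazard rate is at least one. So the workers' completion times can be coupled to contain independent Poisson processes of rate one. Cut time into cells of length $s=\min\{1,g^{-1/2}\}$. With probability at least $s^2/6$, a given worker has two Poisson points in a given cell, and hence a whole job inside it.

Group the cells into windows of $\lceil1/(gs^2)\rceil$ cells. A window has length at most $2/\varphi$, so $[0,T]$ contains $k\ge T\varphi/4$ windows. The numbers of whole jobs in these windows dominate independent binomial variables $N_1,\dots,N_k$, each of mean $1/(6\gamma)$. Moreover,
$$\mathbb E\min\{1,\gamma N_j\}\ge\mathbb E[\gamma N_j-(\gamma N_j)^2/4]\ge1/9.$$
By the Chernoff bound, with probability at least $1-e^{-k/72}$,
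$$\sum_j\min\{1,\gamma N_j\}\ge k/18.\tag{10}$$
Whole jobs in different windows are ordered. Hence $\mathrm{Cap}\ge\sum_j\log(1+\gamma N_j)\ge k/36$ on this event.

(iii) The inverse of the cumulative hazard is 1-Lipschitz. So the duration of a batch is a 1-Lipschitz function of the maximum of $M$ standard exponentials, and its variance is at most $\pi^2/6$.

Since $\bar\tau_M\ge1/2$, the Paley–Zygmund inequality shows that a batch lasts at least $\bar\tau_M/2$ with probability $\gtrsim1$. At most $2T/\bar\tau_M+1$ such batches start by time $T$. Wald's identity finishes the proof. ∎

### B.3 Proof of Theorem 3

(a) For a large constant $C'$, put $z=C'H/T$ and $\gamma=\max\{z,z^2\}/M$. If $\gamma>1$ the claim is trivial. Otherwise $T\varphi=C'H$ and $\log(1/\gamma)\le\log(MT)\le H$.

By Lemma 11(ii), the hypothesis of Theorem 7 holds with probability at least $1-\gamma$. Conditioning on the durations gives $\mathrm{BSR}'(T)\le10\sqrt{\Gamma\gamma}+\gamma$. Since the regret is also at most one, it is $\lesssim r$.

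(b) Put $z=H/(2800T)$ and $\gamma=\min\{1,\max\{z,z^2\}/M\}$. Lemma 11(i) gives $\mathbb E\,\mathrm{Cap}\le H/400$. Apply Lemma 10.

(c) Each batch contributes at most $\log(1+\gamma M)$ to the capacity. Put $\gamma=\min\{1,(e^{cH\bar\tau_M/T}-1)/M\}$. For small $c$, Lemma 11(iii) gives $\mathbb E\,\mathrm{Cap}\le H/400$. Apply Lemma 10.

In (b) and (c) we have $1/\gamma\lesssim MT$. So $H\ge C\log(2MT)$ ensures the hypothesis of Lemma 10. ∎

### B.4 Proof of Theorem 4

(a) Let $s$ attain the maximum in $\Phi$. The interval $[0,2\rho T]$ contains $\lfloor T/s\rfloor$ consecutive windows of length $2\rho s$. In the first half of a window, worker $i$ starts at least $\lfloor s/t_i\rfloor$ jobs. If $t_i\le s$, these finish inside the window whatever their queries are.

In each window, select the first $n(s)$ jobs sent to such workers, and number them in dispatch order. Whether a job is selected is known before its query is drawn. Let $\mathcal F_v$ be everything the controller knows at that moment. The times and pending queries carry no further information about $\theta$, so asyTS draws $x_v$ from $\mathbb P(x_\star\in\cdot\,|\mathcal F_v)$.

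The selected jobs thus form a Thompson process on $\lfloor T/s\rfloor$ batches of size $n(s)$. Its capacity is at least $\Phi/2$, and Theorem 7 applies.

(b) Put $\alpha_0=\Phi/T$. If $\alpha_0=0$, no job finishes. Otherwise, for $s>0$ and $s'=\min\{s,T\}$,
$$\sum_{t_i\le s'}\frac1{t_i}\le\frac{2n(s')}{s'}\le\frac{2(e^{\alpha_0s'}-1)}{\gamma s'}\le\frac{2\alpha_0e^{\alpha_0s}}\gamma.$$
Integrating against $2\alpha_0e^{-2\alpha_0s}\,ds$ gives $\sum_{t_i\le T}e^{-2\alpha_0t_i}/t_i\le4\alpha_0/\gamma$.

Worker $i$ finishes at most $\lfloor T/t_i\rfloor$ jobs. So (9) with $\alpha=2\alpha_0$ yields $\mathrm{Cap}_{P_T}(\gamma)\le6\Phi$ for every algorithm. Apply Lemma 10. ∎

### B.5 Proof of Proposition 5

Identify $\{0,1\}^m$ with the leaves of a binary tree, and give each node $z$ an independent standard normal $g_z$. Put
$$f(x)=\tfrac12\sum_{k=0}^m\delta^kg_{x_1\dots x_k},\qquad\eta=\delta^{m+1}.$$
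Let $\theta$ be the path that always moves to the child with the larger $g$. We fix $M$ and $m$ and let $\delta\to0$, so that $\mathbb P(x_\star=\theta)\to1$.

**Asynchronous TS.** Condition on the schedule, which has finitely many jobs by time $1$. Call a node *resolved* if finished evaluations pass through both its children. For a node $z$ at depth $k$, the difference of two such results, divided by $\delta^{k+1}/2$, tends to $g_{z0}-g_{z1}$.

The data therefore identify the first unresolved node $z$ on $\theta$ with probability tending to one. Hence the posterior probability that $x_\star$ passes through $z$ tends to one in probability.

At most one child $z'$ of $z$ has been visited. So the likelihood depends on $(g_z,g_{z0},g_{z1})$ at most through $g_z+\delta g_{z'}$. The posterior probability of each child thus tends to $1/2$. In the limit, given two successive jobs of a chain, $z$ is resolved by the end of the second with conditional probability at least $1/2$.

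By (10) with $\gamma=T=1$, there is a chain of at least $\sqrt M/72$ jobs with probability at least $1-e^{-\sqrt M/288}$. Take $m=\lfloor\sqrt M/500\rfloor$ and pair up the jobs of this chain. For large $M$ and then small $\delta$, the Chernoff bound shows that all $m$ levels are resolved with probability at least $0.95$. In that case $\theta$ has been evaluated.

**Synchronous algorithms.** The path $\theta$ is uniform. An evaluation at $x$ can be simulated from $\ell(x)$ and randomness independent of $\theta$, as follows. At each depth, draw the larger and smaller of two standard normals. Use the larger for the node on $\theta$, the smaller for its sibling, and independent normals for all other nodes.

It therefore suffices to consider algorithms that observe $\ell(x)$ exactly. If the longest correct prefix so far has length $k$, the bits after position $k+1$ are still uniform. One batch increases $k$ in expectation by at most
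$$1+\sum_{j\ge1}\min\{1,M2^{-j}\}\le\log_2M+3.$$
By Lemma 11(iii) and $\bar\tau_M\ge\log(M+1)$, the expected prefix length at time $T\ge\bar\tau_M$ is $\lesssim T$. For $T=c\sqrt M$ with $c$ small, Markov's inequality bounds the probability of evaluating $\theta$ by $0.05$.

Finally, choose $\delta$ small enough that also $\mathbb P(x_\star\ne\theta)\le0.05$. ∎
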